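# Private Shotgun DNA Sequencing: The Limits of One Known Individual per Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the structured scheme of Gholami, Maddah-Ali and Motahari, $M$ target genomes are pooled with $M$ known genomes at depths proportional to powers of two, and the sequencer learns at most one bit per SNP. We determine how far other choices of depths can improve this at a SNP with allele frequency $1/2$, with noisy reads and reconstruction error $\epsilon$. For haploid individuals, powers of two are optimal as $\epsilon\to0$, and the least leakage increases with $M$ to $1/(2\ln2)$ bits. For diploid individuals whose two chromosome copies share one depth, bounded leakage is impossible. For fixed $\epsilon$, the least leakage is $(\psi(\epsilon)/2+o(1))\sqrt M$ bits, where $\psi$ is explicit. Bounded leakage is then achievable with $M+(1/3+o(1))\sqrt{M\ln M}$ known individuals, and not with fewer. The diploid results follow from matching bounds for general genotype distributions of full support.

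## I. Introduction

A laboratory that sequences a genome normally learns it. Gholami, Maddah-Ali and Motahari [1], [2] proposed to prevent this by mixing the target samples with DNA that is known to a trusted data collector but not to the sequencer. At each single nucleotide polymorphism (SNP), the sequencer sees a noisy weighted sum of genotypes. The weights are the coverage depths, and only the collector can subtract the known part.

The structured scheme of [1] uses one known individual for each of $M$ targets, with depths proportional to $1,2,4,\dots$ in both groups. If the known alleles are uniform bits, every binary digit of the sum is padded except the final carry. At most one bit leaks, so $M\ge1/\beta$ gives leakage at most $\beta$ per target, at total coverage about $4^{1/\beta}$. No converse is given in [1]. Its analysis is for haploid individuals, and a closing remark treats a diploid individual as two haploid ones. That reduction gives the two chromosome copies of a person different depths, so the copies would have to be separated before pooling. In an ordinary sample they have the same depth.

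We optimize over all depths. At allele frequency $1/2$, with one known individual per target, the two cases behave very differently.

- For haploid individuals, the structured scheme is optimal as the reconstruction error $\epsilon$ tends to zero. Its leakage tends to $1/(2\ln 2)\approx0.72$ bits. For $\epsilon=\beta\to0$, the least total coverage is $e^{(1+o(1))/\beta}$.
- For diploid individuals and fixed $\epsilon<1/2$, the least leakage has order $\sqrt M$, and the logarithm of the least coverage has order $1/\beta^2$. We find both constants. If the error bound must hold for every target genotype vector, the leakage is linear in $M$.

The diploid converse is the main contribution. Comparing entropies gives nothing here, because the targets and the known individuals have equal entropy. We show instead that when a weighted sum leaks little, the log-density of the output hardly depends on the targets. The output must therefore be spread, for almost all target vectors, as widely as the rarest decodable vectors require. The known individuals usually supply too little randomness for this.

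The closest converse is due to Mazooji, Dong and Shomorony [3]. For one haploid target and noiseless observations, they bound the leakage at every allele frequency and prove that powers of two are optimal at frequency $1/2$. Madiman, Wang and Woo [4] use antichains to show that intervals minimize the entropy of a sum of independent uniform variables on integer sets of given sizes. This covers the noiseless haploid case when both groups have distinct subset sums. Our haploid proof adapts the antichain idea to noisy reads, decoding errors and arbitrary depths. Pääkkönen [5], [6] optimizes additive integer masks for other leakage measures, under a moment budget rather than a budget of individuals.

Several tools come from elsewhere. Our construction combines second-order source coding [7], [8] with universal hashing [9], [10], whose second-order behavior is studied in [8], [11]. Variance bounds for an output log-density appear in channel coding converses [12]. Here the variance is bounded by the leakage itself. We also use the submodularity of the entropy of sums [13].

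Section II gives the model. Section III treats haploid pools, Section IV treats diploid pools and general genotype laws, and Section V lists open questions.

## II. Problem Setting

As in [1], SNPs are independent, each fragment covers at most one SNP and is mapped correctly, and fragments carry no label of their owner. The depths are public and are the same at all SNPs. We therefore consider one SNP. We write $\log$ for the logarithm to base two, and $u_+=\max(u,0)$.

Each individual has $g$ chromosome copies and a genotype in $\{0,\dots,g\}$. The unknown genotypes $\mathbf x=(X_0,\dots,X_{M-1})$ are i.i.d. with law $P_X$. The known genotypes $\mathbf y=(Y_0,\dots,Y_{K-1})$ are i.i.d. with law $P_Y$ and independent of $\mathbf x$. Both laws have full support. For diploid individuals with allele frequency $p$, we take the Hardy–Weinberg law $\mathrm{Bin}(2,p)$.

An *assignment* is a pair of nonnegative integer vectors $\boldsymbol\alpha,\tilde{\boldsymbol\alpha}$, not both zero. Each chromosome copy of target $m$ is read $\alpha_m$ times, and each copy of known individual $k$ is read $\tilde\alpha_k$ times. The total coverage and the number of fragments carrying allele 1 are

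$$D=g\Big(\sum_m\alpha_m+\sum_k\tilde\alpha_k\Big),\qquad s=\boldsymbol\alpha\cdot\mathbf x+\tilde{\boldsymbol\alpha}\cdot\mathbf y .$$

Each read is flipped independently with a fixed probability $\eta\in(0,1/2)$. The sequencer sees the number $T$ of reads equal to 1, or equivalently $q=(T-\eta D)/(1-2\eta)$. The collector forms an estimate $\hat{\mathbf x}$ from $(q,\mathbf y)$. The two requirements are those of [1].

- *Reconstruction Condition:* $\mathbb P(\hat{\mathbf x}\ne\mathbf x)\le\epsilon$.
- *Privacy Condition:* the leakage $L=I(\mathbf x;q)$ satisfies $L\le\beta M$.

Let $L^*(M,K,\epsilon)$ be the infimum of $L$ over assignments that meet the reconstruction condition. It is nonincreasing in $K$, since depths may be zero. Let $D^*(\beta,\epsilon)$ be the least $D$ for which both conditions hold with some $M\ge1$ and some $K\le M$.

## III. Haploid Pools with Uniform Alleles

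In the two theorems of this section, $g=1$ and both laws are uniform. Let $I$ and $J$ be independent and uniform on $\{0,\dots,2^M-1\}$ and $\{0,\dots,2^K-1\}$, and put

$$\Lambda(M,K)=H(I+J)-K.$$

The binary entropy function is denoted by $h_2$. We state the results first, then develop the model and the estimation rule used in their proofs.

**Theorem 1.** *For haploid individuals with uniform alleles, all $M,K\ge1$ and $0<\epsilon\le1/e$,*

$$\Lambda(M,K)-h_2(\epsilon)-\epsilon\log\frac{1+2^{M-K}}{\epsilon}\ \le\ L^*(M,K,\epsilon)\ \le\ \Lambda(M,K).$$

*Depths proportional to powers of two satisfy the upper bound. As $M$ grows, $\Lambda(M,M)$ increases from $1/2$ to $1/(2\ln2)$.*

**Theorem 2.** *For haploid individuals with uniform alleles, let $\beta\to0$ and $\epsilon\to0$ with $\beta\ln(1/\epsilon)\to0$. Then*

$$\ln D^*(\beta,\epsilon)=\frac{1+o(1)}{\beta}.$$

In this regime the base $4$ in the coverage bound of [1] can be replaced by $e$, and by nothing smaller.

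**Example 1.** For $\epsilon=0.001$ and $\beta=0.1$, the choice in [1] is $M=K=10$. Theorem 1 shows that $M=K=8$ suffices. It also excludes every assignment with $K\le M\le6$, because the error term is below $0.023$ and $\Lambda(2,2)>0.655$.

### A. Mathematical Model of the Reads

This subsection applies to every $g$. Let $p_s$ be the law of $q$ given $s$, and set

$$\sigma^2=\kappa D,\qquad \kappa=\frac{\eta(1-\eta)}{(1-2\eta)^2}.$$

**Lemma 1.**

(a) *The law $p_s$ has mean $s$ and variance $\sigma^2$, and is stochastically increasing in $s$.*

(b) *If the values $\boldsymbol\alpha\cdot\mathbf x$, $\mathbf x\in\mathcal S$, lie in an interval of length $w$, then for every decoder and every $\mathbf y$,*

$$\sum_{\mathbf x\in\mathcal S}\mathbb P(\hat{\mathbf x}=\mathbf x\mid\mathbf x,\mathbf y)\le1+w/\sigma .$$

(c) *For each possible value $q$, the sequence $s\mapsto\log p_s(q)$ is concave.*

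*Proof.* Given $s$, the count $T$ is a sum of independent $\mathrm{Bin}(s,1-\eta)$ and $\mathrm{Bin}(D-s,\eta)$ variables. This gives (a).

For (b), the decoding regions are disjoint. The sum is therefore at most

$$\sum_q\max_{s_0\le s\le s_1}p_s(q)\le1+\sum_{s=s_0}^{s_1-1}\sum_q\big(p_{s+1}(q)-p_s(q)\big)_+$$

for some $s_0,s_1$ with $s_1-s_0\le w$. Passing from $s$ to $s+1$ changes one fragment. Let $u$ be the mass function of the count from the other $D-1$ reads. The probability of $T=t$ changes by $(1-2\eta)(u(t-1)-u(t))$. A sum of independent Bernoulli variables is unimodal, so the inner sum equals $(1-2\eta)\max u$.

The characteristic function of one read has modulus at most $\exp(-2\eta(1-\eta)\omega^2/\pi^2)$ for $|\omega|\le\pi$. For $D\ge2$, Fourier inversion gives

$$\max u\le\sqrt{\frac{\pi}{8(D-1)\eta(1-\eta)}}\le\frac1{\sqrt{D\eta(1-\eta)}}.$$

The last bound is trivial for $D=1$. Each inner sum is thus at most $1/\sigma$.

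For (c), write $P(t|s)$ for the law of $T$. The flip channel is symmetric in its input and output words, so $\binom DsP(t|s)=\binom DtP(s|t)$. The polynomial

$$\sum_sP(s|t)z^s=(\eta+(1-\eta)z)^t(1-\eta+\eta z)^{D-t}$$

has only real roots. By Newton's inequalities [14], $P(s|t)/\binom Ds$ is log-concave in $s$. ∎

Both constructions below use the following scaling step. Take nonnegative integer vectors $\mathbf a,\mathbf b$, put $d=g(\sum a_m+\sum b_k)$, and use the depths $\alpha_0\mathbf a$ and $\alpha_0\mathbf b$. Here $\alpha_0$ denotes a common integer scale, as in [1]. By Chebyshev's inequality, rounding $q/\alpha_0$ recovers $\mathbf a\cdot\mathbf x+\mathbf b\cdot\mathbf y$ except with probability $4\kappa d/\alpha_0$. Choosing $\alpha_0=\lceil4\kappa d/\epsilon_0\rceil$ makes this probability at most $\epsilon_0$ for every $(\mathbf x,\mathbf y)$. Then

$$D\le\frac{4\kappa d^2}{\epsilon_0}+d,\qquad L\le I(\mathbf x;\mathbf a\cdot\mathbf x+\mathbf b\cdot\mathbf y),\tag{1}$$

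where the second bound is data processing.

### B. Estimation Rule

List the values of $\boldsymbol\alpha\cdot\mathbf x$ with multiplicity as $u_0\le\dots\le u_{2^M-1}$, and those of $\tilde{\boldsymbol\alpha}\cdot\mathbf y$ as $v_0\le\dots\le v_{2^K-1}$. Identify $\mathbf x$ and $\mathbf y$ with their ranks $I$ and $J$, which are independent and uniform. The maximum likelihood rule minimizes the error probability. Let $\hat I(q,j)$ be the smallest $i$ that maximizes $p_{u_i+v_j}(q)$.

This rule is nonincreasing in $j$. Suppose instead that $j<j'$ and $i=\hat I(q,j)<i'=\hat I(q,j')$. Lemma 1(c) and the tie-breaking rule give

$$\log\frac{p_{u_{i'}+v_j}(q)}{p_{u_i+v_j}(q)}\ge\log\frac{p_{u_{i'}+v_{j'}}(q)}{p_{u_i+v_{j'}}(q)}>0,$$

which contradicts the choice of $i$.

### C. Proof of Theorem 1

The sequencer can form the list $\mathcal L(q)=\{\hat I(q,j):0\le j<2^K\}$. Suppose that the collector is correct, so that $\hat I(q,J)=I$. List entries below $I$ come from indices $j>J$, and entries above $I$ come from indices $j<J$. Hence

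$$|\mathcal L(q)|\le1+\min(I,2^K-1-J)+\min(2^M-1-I,J)=n(I+J),$$

where $n(z)$ counts the pairs of ranks with sum $z$.

Let $\mathcal F$ be the error event and $\epsilon'\le\epsilon$ its probability. Revealing whether $\mathcal F$ occurs gives

$$H(\mathbf x|q)\le h_2(\epsilon')+\mathbb E[\mathbf 1_{\mathcal F^c}\log n(I+J)]+\epsilon'M.$$

Since $\Lambda(M,K)=\mathbb E\log(2^M/n(I+J))$, it follows that

$$L\ge\Lambda(M,K)-h_2(\epsilon')-\mathbb E\Big[\mathbf 1_{\mathcal F}\log\frac{2^M}{n(I+J)}\Big].$$

The sum $I+J$ takes $2^M+2^K-1$ values, so $\mathbb E[2^M/n(I+J)]\le1+2^{M-K}$. By Jensen's inequality on $\mathcal F$, the last expectation in the display is at most $\epsilon'\log((1+2^{M-K})/\epsilon')$. Both error terms increase with $\epsilon'$ on $[0,1/e]$, which proves the lower bound.

For the upper bound, apply (1) with $a_m=2^m$, $b_k=2^k$ and $\epsilon_0=\epsilon$.

Finally,

$$\Lambda(M,M)=2^{-M}\sum_{i=1}^{2^M-1}\zeta(i2^{-M}),\qquad\zeta(t)=2t\log(1/t).$$

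These are trapezoid sums of a concave function on nested partitions. They start at $1/2$ and increase to $\int_0^1\zeta=1/(2\ln2)$. ∎

### D. Proof of Theorem 2

We may assume $K=M$. Theorem 1 gives $\beta M\ge\Lambda(M,M)-o(1)\ge1/2-o(1)$. Thus $M\to\infty$, and then $M\ge(1-o(1))/(2\beta\ln2)$. Lemma 1(b) with $w=D$ gives $(1-\epsilon)2^M\le1+\sqrt{D/\kappa}$. Therefore

$$\ln D\ge2M\ln2-O(1)\ge(1-o(1))/\beta.$$

Conversely, powers of two with $M=K=\lceil1/(2\beta\ln2)\rceil$ meet both conditions. By (1), $\ln D\le2M\ln2+\ln(1/\epsilon)+O(1)$. ∎

### E. Discussion

The lower bound uses the order of the sums rather than their digits. A pair of ranks near either extreme corner of the grid leaves the sequencer with a short list, whatever the depths are. The carry leakage of [1] is exactly the cost of these corners.

All our lower bounds use the read channel only through Lemma 1. The lemma also holds for $q\sim\mathcal N(s,\sigma^2)$ with any $\sigma>0$. The leakage lower bounds therefore apply to the Gaussian approximation used in [1] as well.

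## IV. Diploid Pools and General Genotype Laws

Now let $g$, $P_X$ and $P_Y$ be arbitrary and fixed, with full support. Define

$$\imath_X=-\sum_m\log P_X(X_m),\qquad\imath_Y=-\sum_k\log P_Y(Y_k).$$

Let $H_X$ and $V_X$ be the mean and variance of $-\log P_X(X_0)$, and define $H_Y$ and $V_Y$ likewise. Put $\tilde V=V_YH_X/H_Y$. Let $G$ be standard normal, with density $\varphi$ and tail function $Q$, and set

$$\psi(\epsilon)=\mathbb E(Q^{-1}(\epsilon)-G)_+=(1-\epsilon)Q^{-1}(\epsilon)+\varphi(Q^{-1}(\epsilon)).$$

The first result is a converse for pools of any size.

**Theorem 3.** *There is a constant $C$, depending only on $P_X$, with the following property. Let $r$ satisfy $\gamma:=\frac12(\mathbb P(\imath_X\ge r)-\epsilon)>0$, and let $\Delta=\mathbb E(r-\imath_Y)_+$. Then*

$$L^*(M,K,\epsilon)\ge\Delta-\sqrt{C\Delta/\gamma}-5/\gamma .$$

This bound is asymptotically tight when the two groups have nearly equal entropy.

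**Theorem 4.** *Fix $\epsilon\in(0,1)$ and $t\in\mathbb R$. If $M\to\infty$ and $KH_Y=MH_X+(t+o(1))\sqrt M$, then*

$$\frac{L^*(M,K,\epsilon)}{\sqrt M}\longrightarrow\mathbb E\Big(\sqrt{V_X}\,Q^{-1}(\epsilon)-t-\sqrt{\tilde V}\,G\Big)_+ .$$

*In particular, if $P_X=P_Y$, then $L^*(M,M,\epsilon)=(\psi(\epsilon)\sqrt{V_X}+o(1))\sqrt M$.*

The next theorem gives the coverage needed with one known individual per target, and the number of known individuals needed for bounded leakage.

**Theorem 5.** *Suppose that $V_Y>0$, and fix $\epsilon\in(0,1)$.*

(a) *If $P_X=P_Y$ and $\epsilon<1-\max P_X$, then as $\beta\to0$,*

$$\log D^*(\beta,\epsilon)=\frac{2H_XV_X\psi(\epsilon)^2+o(1)}{\beta^2}.$$

(b) *For fixed $\lambda>0$ and $M\to\infty$, the least $K$ with $L^*(M,K,\epsilon)\le\lambda$ satisfies*

$$KH_Y=MH_X+\sqrt{\tilde VM\ln M}+\sqrt{MV_X}\,Q^{-1}(\epsilon)+o(\sqrt M).$$

Since the depths are shared by all SNPs, reconstruction at one common SNP forces leakage at the others.

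**Theorem 6.** *Let $g=2$ and $P_Y=\mathrm{Bin}(2,1/2)$, and fix $\epsilon\in(0,1)$. For a given assignment, let $L_p$ be the leakage at a SNP where the targets have minor allele frequency $p\in(0,1/2]$. The following bounds hold uniformly in $p$ and in the assignment.*

(a) *If $K=M$ and the reconstruction condition holds at frequency $1/2$, then*

$$L_p\ge(p\,\psi(\epsilon)-o(1))\sqrt M.$$

(b) *If $\mathbb P(\hat{\mathbf x}\ne\mathbf x\mid\mathbf x)\le\epsilon$ for every $\mathbf x$, then*

$$L_p\ge\tfrac32p\,\big(M\log3-\tfrac32K\big)-O(\sqrt M).$$

**Example 2.** For diploid individuals at frequency $1/2$, we have $H_X=H_Y=3/2$ and $V_X=V_Y=1/4$. With $K=M$ and $\epsilon=0.01$, the least leakage is asymptotically about $1.16\sqrt M$ bits, and $\log D^*$ is about $4.07/\beta^2$. The one-bit guarantee of [1] needs

$$K=M+\tfrac13\sqrt M\big(\sqrt{\ln M}+Q^{-1}(\epsilon)+o(1)\big).$$

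If $K=M$ and every $\mathbf x$ must be decodable, as it is in the structured haploid scheme, then at least $0.063M$ bits leak for large $M$.

### A. Mathematical Model in the Data Collector

Fix an assignment that meets the reconstruction condition, and let $r,\gamma$ be as in Theorem 3. Put $A=\boldsymbol\alpha\cdot\mathbf x/\sigma$ and $B=\lfloor A\rfloor$, and let $P_B$ be the mass function of $B$. Reconstruction forces some target vectors into bins of small mass.

**Lemma 2.** *Let $r'=r-\log(2/\gamma)$. The event $\mathcal E=\{-\log P_B(B)\ge r'\}$, which depends only on $\mathbf x$, has probability at least $\gamma$.*

*Proof.* By Lemma 1(b), the success probabilities of the vectors in one bin sum to at most 2. Hence

$$\mathbb P\big(\hat{\mathbf x}=\mathbf x,\ 2^{-\imath_X}<\tfrac\gamma2P_B(B)\big)\le\sum_j2\cdot\tfrac\gamma2P_B(j)=\gamma.$$

Also, $\mathbb P(\hat{\mathbf x}=\mathbf x,\ \imath_X\ge r)\ge2\gamma$. With probability at least $\gamma$, we therefore have $P_B(B)\le\frac2\gamma2^{-\imath_X}\le2^{-r'}$. ∎

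### B. Mathematical Model in the Sequencer

Take $G$ independent of $(\mathbf x,\mathbf y,q)$, and define

$$W=\tilde{\boldsymbol\alpha}\cdot\mathbf y/\sigma+G,\qquad Z=A+W,\qquad L'=I(\mathbf x;Z).$$

The auxiliary observation $Z$ reveals at most half a bit more than $q$. Indeed, $Z-q/\sigma$ has variance 2. Writing $h$ for differential entropy,

$$L'\le L+I(\mathbf x;Z|q)\le L+h(Z-q/\sigma)-h(G)\le L+\tfrac12.\tag{2}$$

Let $f$ and $f_W$ be the densities of $Z$ and $W$. Put

$$\ell=-\log f(Z),\qquad\ell_W=-\log f_W(W),\qquad\mu=\mathbb E[\ell\mid W].$$

Both densities are finite Gaussian mixtures, so these variables have all moments. The following lemma is the central step.

**Lemma 3.** *There is a constant $C$, depending only on $P_X$, such that $\mathbb E(\ell-\mu)^2\le CL'$.*

*Proof.* The Efron–Stein inequality [15, Theorem 3.1] states that a square-integrable function $F$ of independent variables $\xi_i$ satisfies $\operatorname{Var}F\le\sum_i\mathbb E\operatorname{Var}(F\mid\xi_k,\,k\ne i)$. Applied conditionally on $W$, it gives

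$$\mathbb E(\ell-\mu)^2\le\sum_m\mathbb E\operatorname{Var}\big(\ell\mid W,(X_k)_{k\ne m}\big).$$

Let $Z_m=Z-\alpha_mX_m/\sigma$, with density $f_m$, and put $j_m=\ell+\log f_m(Z_m)$. The variable $Z_m$ is a function of $W$ and $(X_k)_{k\ne m}$. So $\ell$ and $j_m$ have the same conditional variance, and the $m$th term is at most $\mathbb Ej_m^2$.

By Bayes' rule, $j_m=\log\rho(X_m,Z)$, where

$$\rho(x,z)=\frac{\mathbb P(X_m=x\mid Z=z)}{P_X(x)}\le\frac1{\min P_X}.$$

Let $\mathbb E_0$ denote expectation under the product of the laws of $X_m$ and $Z$. Then $\mathbb E_0\rho=1$, and

$$\mathbb Ej_m^2=\mathbb E_0[\rho\log^2\rho],\qquad I(X_m;Z)=\mathbb E_0[\rho\log\rho-(\rho-1)\log e].$$

The second integrand is positive except at $\rho=1$, where both integrands have a zero of order two. Their ratio extends continuously to $[0,1/\min P_X]$. Let $C$ be its maximum. Then $\mathbb Ej_m^2\le C\,I(X_m;Z)$. Finally, $\sum_mI(X_m;Z)\le I(\mathbf x;Z)$ because the $X_m$ are independent. ∎

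We also need to compare $f(Z)$ with the bin mass. For every real $z$,

$$\sum_{j\in\mathbb Z}\ \sup_{a\in[j,j+1]}\varphi(z-a)\le3\varphi(0)+1<3.$$

Here the three bins nearest $z$ are bounded by $\varphi(0)$ each, and the rest by the integral of $\varphi$. Conditioning on $\mathbf y$ and integrating this bound against $f$ gives

$$\mathbb E\frac{f(Z)}{P_B(B)}=\sum_{j:\,P_B(j)>0}\mathbb E[f(Z)\mid B=j]\le3.\tag{3}$$

### C. Achievable Scheme

The scheme pads the targets modulo a prime. It then uses a small number of known individuals to hide the carry.

**Lemma 4.** *Fix $\epsilon\in(0,1)$. There are sequences*

$$R=MH_X+\sqrt{MV_X}\,Q^{-1}(\epsilon)+O(\log M),\qquad K_1=O(\log^2M)$$

*such that, for large $M$ and $K_1\le K\le M^2$, some assignment meets the reconstruction condition with*

$$L\le\mathbb E\log(1+2^{R-\imath_0})+o(1),\qquad\log D\le2R+O(\log M).$$

*Here $\imath_0=-\sum_{k<K-K_1}\log P_Y(Y_k)$.*

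*Proof. Target weights.* By the Berry–Esseen theorem, there is $r_0=MH_X+\sqrt{MV_X}Q^{-1}(\epsilon)+O(1)$ with $\mathbb P(\imath_X>r_0)\le\epsilon-2/M$. If $V_X=0$, take $r_0=MH_X$. At most $2^{r_0}$ vectors have $\imath_X\le r_0$.

Choose a prime $\nu\in(M2^{r_0},2M2^{r_0}]$ and put $R=\log\nu$. For large $M$ we have $\nu>g$. If $\mathbf a$ is uniform on $\{0,\dots,\nu-1\}^M$, two distinct genotype vectors have equal weighted sums modulo $\nu$ with probability $1/\nu$. By the union bound, some $\mathbf a$ lets us recover $\mathbf x$ from $\mathbf a\cdot\mathbf x$ with error at most $\epsilon-1/M$. Fix it.

*Padding the remainder.* Let $\mathbf y_0$ consist of the first $K-K_1$ known genotypes. Draw their weights $\mathbf b_0$ independently and uniformly from $\{0,\dots,\nu-1\}$. For fixed $\mathbf b_0$, let $S_0=\mathbf b_0\cdot\mathbf y_0\bmod\nu$.

Averaged over $\mathbf b_0$, the mass of the residue of a given $\mathbf y_0$ is at most $2^{-\imath_0}+1/\nu$. By Jensen's inequality, some $\mathbf b_0$ satisfies

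$$R-H(S_0)\le\mathbb E\log(1+2^{R-\imath_0}).$$

Fix it, and write $\mathbf a\cdot\mathbf x+\mathbf b_0\cdot\mathbf y_0=Z_{\rm lo}+\nu Z_{\rm hi}$ with $0\le Z_{\rm lo}<\nu$. Then $I(\mathbf x;Z_{\rm lo})\le R-H(S_0)$, and $0\le Z_{\rm hi}\le c:=g(M+M^2)$.

*Hiding the carry.* Let $\theta=2\min(P_Y(0),P_Y(1))$, and put

$$n_1=\lceil\log(Mc)\rceil,\qquad n_2=\lceil\theta^{-1}\ln M\rceil,\qquad K_1=n_1n_2.$$

For each level $0\le j<n_1$, give weight $\nu2^j$ to $n_2$ of the remaining known individuals. Write their total contribution as $\nu S_1$. The complete sum is equivalent to the pair $(Z_{\rm lo},Z_{\rm hi}+S_1)$. Since $S_1$ is independent of $(\mathbf x,\mathbf y_0)$, its leakage is at most

$$I(\mathbf x;Z_{\rm lo})+I(Z_{\rm hi};Z_{\rm hi}+S_1).$$

We can generate each genotype by declaring it *fair* with probability $\theta$, in which case it is uniform on $\{0,1\}$, and otherwise drawing it from the residual law. Except with probability $n_1/M$, every level contains a fair genotype.

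Reveal which of these $K_1$ genotypes are fair, together with all their values except the first fair one in each level. This information is independent of $Z_{\rm hi}$, so conditioning on it can only increase the second term. If every level has a fair genotype, $S_1$ is then a known shift of a uniform variable on $\{0,\dots,2^{n_1}-1\}$. After removing the shift, every output in $[c,2^{n_1}-1]$ leaves the law of $Z_{\rm hi}$ unchanged. These outputs have probability $1-c2^{-n_1}\ge1-1/M$. Thus

$$I(Z_{\rm hi};Z_{\rm hi}+S_1)\le\frac{1+n_1}{M}\log(c+1)=o(1).$$

The total weight is at most $\nu M^{O(1)}$. Applying (1) with $\epsilon_0=1/M$ completes the proof. ∎

### D. Proof of Theorem 3

Decompose

$$r-\imath_Y=\log\frac2\gamma+(r'-\mu)+(\mu-\ell_W)+(\ell_W-\imath_Y).\tag{4}$$

We bound the expected positive part of each bracket, using the elementary inequality $u_+\le0.54\cdot2^u$.

For the first bracket, let $U=-\log P_B(B)-\ell$. By (3), $\mathbb EU_+\le2$. On $\mathcal E$ we have $(r'-\mu)_+\le U_++|\ell-\mu|$. The event $\mathcal E$ depends only on $\mathbf x$ and $\mu$ depends only on $W$, so they are independent. Lemma 3 and the Cauchy–Schwarz inequality give

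$$\mathbb P(\mathcal E)\,\mathbb E(r'-\mu)_+\le2+\sqrt{\mathbb P(\mathcal E)\,CL'}.$$

By Lemma 2, $\mathbb E(r'-\mu)_+\le2/\gamma+\sqrt{CL'/\gamma}$.

For the second bracket, $\ell-\ell_W$ is the information density of $(\mathbf x,Z)$. Its mean is $L'$, and $\mathbb E2^{\ell_W-\ell}=1$. By the conditional Jensen inequality,

$$\mathbb E(\mu-\ell_W)_+\le\mathbb E(\ell-\ell_W)_+=L'+\mathbb E(\ell_W-\ell)_+\le L'+0.54 .$$

For the third bracket, $f_W(W)\ge2^{-\imath_Y}\varphi(G)$. As $\varphi<1$, this gives $\mathbb E(\ell_W-\imath_Y)_+\le h(G)<2.05$.

Since $\gamma\le1/2$, we have $\log(2/\gamma)+2/\gamma+2.59\le5/\gamma-1/2$. Equation (4) now yields

$$\Delta\le L'+\sqrt{CL'/\gamma}+5/\gamma-1/2.$$

Considering the cases $L'\le\Delta$ and $L'>\Delta$ separately, we obtain

$$L'\ge\Delta-\sqrt{C\Delta/\gamma}-5/\gamma+1/2.\tag{5}$$

Together with (2), this proves the theorem. ∎

### E. Proof of Theorem 4

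Fix $\delta>0$ and take

$$r=MH_X+\sqrt M\big(\sqrt{V_X}\,Q^{-1}(\epsilon)-\delta\big).\tag{6}$$

By the central limit theorem, $\gamma$ is bounded away from zero for large $M$. This also holds when $V_X=0$, since then $\mathbb P(\imath_X\ge r)=1$.

The variable $(r-\imath_Y)/\sqrt M$ has bounded second moment and converges in law to

$$\sqrt{V_X}\,Q^{-1}(\epsilon)-\delta-t-\sqrt{\tilde V}\,G.$$

Hence $\Delta/\sqrt M$ converges to the expected positive part of this limit. The other terms in Theorem 3 are $O(M^{1/4})$. Letting $\delta\to0$ gives the lower bound.

For the upper bound, use Lemma 4 and $\log(1+2^u)\le u_++1$. The same convergence holds for $(R-\imath_0)/\sqrt M$, with $\delta=0$. ∎

### F. Proof of Theorem 5

**(a)** Fix $\delta>0$ and take $M=K=\lceil(1+\delta)V_X\psi(\epsilon)^2/\beta^2\rceil$. For small $\beta$, the scheme of Lemma 4 has $L\le\beta M$ by the preceding proof. It also has $\log D\le(2H_X+o(1))M$. Letting $\delta\to0$ gives the upper bound.

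For the lower bound, we first show that $L^*(M,M,\epsilon)>0$ for each fixed $M$. Put $w=g\sum_m\alpha_m$. Lemma 1(b) gives $1-\epsilon\le(\max P_X)(1+w/\sigma)$, so $w/\sigma$ is bounded below by a positive constant.

Let $F_s$ be the distribution function of $p_s$, and let $\omega=\sup_z(F_0(z)-F_w(z))$. Chebyshev's inequality outside $[-v,w+v]$ gives

$$w=\int(F_0-F_w)\le(w+2v)\omega+2\sigma^2/v.$$

Taking $v=4\sigma^2/w$ yields $\omega\ge w^2/(2w^2+16\sigma^2)$.

Compare the distribution functions of $q$ given $\mathbf x=(0,\dots,0)$ and given $\mathbf x=(g,\dots,g)$. By stochastic monotonicity, every $\mathbf y$ contributes nonnegatively to their difference. The term $\mathbf y=\mathbf 0$ shows that the two laws are at total variation distance at least $P_Y(0)^M\omega$. Pinsker's inequality then bounds $L$ below by a positive constant independent of the assignment.

Consequently, feasible pools have $M\to\infty$ as $\beta\to0$. Theorem 4 gives $M\ge(1-o(1))V_X\psi(\epsilon)^2/\beta^2$. For any $\delta>0$, Lemma 1(b) also gives

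$$1-\epsilon\le\mathbb P\big(\imath_X<M(H_X-\delta)\big)+2^{-M(H_X-\delta)}\big(1+\sqrt{D/\kappa}\big).$$

The probability on the right tends to zero. Thus $\log D\ge(2H_X-o(1))M$, as required.

**(b)** Fix $\delta>0$ and choose $K$ so that

$$KH_Y=MH_X+\sqrt M\Big(\sqrt{\tilde V\ln M}+\sqrt{V_X}\,Q^{-1}(\epsilon)\pm2\delta\Big)+O(1).$$

By monotonicity in $K$, it suffices to show that $L^*\to\infty$ for the minus sign and $L^*\to0$ for the plus sign.

For the minus sign, take $r$ from (6). The Berry–Esseen theorem gives

$$\Delta\ge\frac{\delta\sqrt M}2\,\mathbb P\Big(\imath_Y\le r-\frac{\delta\sqrt M}2\Big)\ge\frac{\delta\sqrt M}2\,Q\Big(\sqrt{\ln M}-\frac{\delta}{2\sqrt{\tilde V}}+o(1)\Big)-O(1).$$

The right side tends to infinity, since $Q(u)\sim\varphi(u)/u$. Theorem 3 then gives $L^*\to\infty$.

For the plus sign, use Lemma 4 and put

$$K_0=K-K_1,\qquad u=\frac{K_0H_Y-R}{\sqrt{K_0V_Y}},\qquad\tau=\frac{u}{\sqrt{K_0V_Y}}.$$

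Then $u=\sqrt{\ln M}+2\delta/\sqrt{\tilde V}+o(1)$ and $\tau\to0$. For $0<\tau\le\ln2$ and all real $z$,

$$\log(1+2^z)\le e^{\tau z}/\tau.\tag{7}$$

This follows from $\ln(1+v)\le v^a/a$ for $0<a\le1$. Expanding the cumulant generating function of $\imath_0$, we get

$$\mathbb E\log(1+2^{R-\imath_0})\le\frac1\tau\exp\Big(-\frac{u^2}2+O(K_0\tau^3)\Big)=O\big(\sqrt M\,e^{-u^2/2}\big)\longrightarrow0.$$

Hence $L^*\to0$. ∎

### G. Proof of Theorem 6

For fixed real weights $c_i$ and i.i.d. variables $\xi_i\sim P$ independent of $W$, let

$$\Phi(P)=h\Big(W+\sum_ic_i\xi_i\Big)-h(W).$$

We claim that, for finitely supported laws $P,P'$,

$$P'\ge\theta P\ \text{pointwise}\quad\Longrightarrow\quad\Phi(P')\ge\theta\,\Phi(P).\tag{8}$$

Generate each variable of law $P'$ by drawing it from $P$ with probability $\theta$, and from the residual law otherwise. Let $\mathcal S$ be the set of indices drawn from $P$. Conditioning on $\mathcal S$ and on the other variables cannot increase entropy. With all $\xi_i\sim P$, telescoping gives

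$$\Phi(P')\ge\mathbb E_{\mathcal S}\sum_{i\in\mathcal S}I\Big(\xi_i;W+\sum_{k\in\mathcal S,\,k\le i}c_k\xi_k\Big)\ge\mathbb E_{\mathcal S}\sum_{i\in\mathcal S}I\Big(\xi_i;W+\sum_{k\le i}c_k\xi_k\Big).$$

The second inequality holds because adding independent noise cannot increase information. The right side equals $\theta\Phi(P)$, which proves (8).

Apply (8) to the $2M$ target alleles. Their law dominates $2p$ times the uniform law on $\{0,1\}$. Writing $L'_p$ for $L'$ at frequency $p$ and using (2), we get

$$L_p\ge2p\,L'_{1/2}-1/2.\tag{9}$$

For (a), inequality (5) and the computation in Section IV-E give $L'_{1/2}\ge(\psi(\epsilon)/2-o(1))\sqrt M$. Now use (9).

For (b), the reconstruction condition also holds when $P_X$ is uniform on $\{0,1,2\}$. For that law, take $r=M\log3$. Then $\gamma=(1-\epsilon)/2$ and $M\log3-\frac32K\le\Delta\le M\log 3$. By (5), the corresponding $L'$ is at least $M\log3-\frac32K-O(\sqrt M)$. The law $\mathrm{Bin}(2,1/2)$ dominates $3/4$ times this uniform law. Applying (8) to the $M$ genotypes, and then (9), proves (b). ∎

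### H. Discussion

The diploid converse depends on the fact that pooling forms a weighted sum. To see this, let $P_X=P_Y$ and $K=M$, and imagine an encoder that may compute any function of $(\mathbf x,\mathbf y)$. It could publish the type of $\mathbf x$, and add the ranks of $\mathbf x$ and $\mathbf y$ within their type classes modulo the size of the first class. This has zero error and leaks at most

$$\mathbb E(\imath_X-\imath_Y)_++O(\log M)=\sqrt{MV_X/\pi}+o(\sqrt M).$$

For pooling, the constant $1/\sqrt\pi\approx0.56$ is replaced by $\psi(\epsilon)$. This is about $2.33$ at $\epsilon=0.01$ and is unbounded as $\epsilon\to0$.

*Remark 1.* The ratio $K/M=\frac23\log3\approx1.057$ in Theorem 6(b) is sharp. In Lemma 4, take $a_m=3^m$ and a prime $3^M<\nu\le2\cdot3^M$. Every $\mathbf x$ is then decodable. If $K/M$ tends to a constant larger than $\frac23\log 3$, inequality (7) with a small fixed $\tau$ gives $L\to0$.

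*Remark 2.* Theorem 4 also covers the haploid model of [1] with target allele frequency $p\ne1/2$ and uniform known alleles. In that case $\tilde V=0$. If the depths are designed for this single frequency, leakage $o(\sqrt M)$ is possible exactly when $K\ge Mh_2(p)+\sqrt{MV_X}\,Q^{-1}(\epsilon)-o(\sqrt M)$.

## V. Conclusion and Future Steps

At allele frequency $1/2$, the structured scheme of [1] is optimal for haploid pools in the limit of small reconstruction error. Its bounded leakage does not extend to diploid pools with one known individual per target and one depth per person. For fixed error, the best such pools leak an amount of order $\sqrt M$, with the constant given by Theorem 4.

Several questions remain. The weights in Lemma 4 come from an averaging argument, and we give no efficient decoder for them. The exact dependence on a fixed $\epsilon$ in Theorem 1 is open. We also do not know the best dependence on $p$ in Theorem 6, which is needed for a sharp genome-wide constant when allele frequencies vary between SNPs.
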